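# Values and branching factors of optimistic minimax search on polynomial payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the game in which a maximizer and a minimizer take turns halving a box, and the payoff is a function of the limit point. This game was introduced to illustrate optimistic minimax search, whose convergence guarantee depends on a branching factor κ. We ask what the value and κ can be when the payoff is a polynomial with rational coefficients. The value is always algebraic, but there is a sharp threshold between degrees two and three. For quadratic payoffs, an algorithm finds both quantities exactly, and the possible values of κ⁴ are, up to powers of two, the spectral radii of nonnegative integer matrices. For cubic payoffs they are, up to powers of two, all positive upper limits of computable sequences. In a fixed dimension, it is undecidable whether the value of a cubic game is zero, and whether the search converges exponentially. Moreover, there is a single cubic whose node values are PSPACE-hard to approximate, and for which the minimizer has no computable optimal strategy.**

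## I. Introduction

Guarantees for optimistic search are stated in terms of a complexity measure, such as the branching factor of [7] or the near-optimality dimension of [12]. Buşoniu, Munos, and Páll [4] gave such a guarantee for two adversarial agents. They analyzed optimistic minimax search (OMS), a best-first variant of B* [1], through the growth rate κ of the set of nodes whose ancestors are all near-optimal.

Their running example is a *bisection game*, in which the agents alternately choose the binary digits of x and y, and the payoff is f(x, y). For f = x + y, the value is the ordinary max-min value and κ = 1, so OMS converges exponentially. Here, we ask how much of this simplicity survives when x + y is replaced by another polynomial, allowing each agent several coordinates. What number does the search converge to, which branching factors occur, and can either be read off the coefficients?

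We show that the value is algebraic in every degree (Theorem 2). For quadratics it is rational, and both it and κ can be computed exactly (Theorem 3). Two cubic monomials are then enough to make the game simulate a Turing machine. From this we determine the possible branching factors in every degree, up to powers of $2^{1/4}$ (Theorem 7). We also show that cubic games cannot be solved exactly (Theorem 8), and that the convergence rate of OMS cannot be predicted (Theorem 9). It is remarked in [4] that κ is generally unknown. Our results show that this is unavoidable even when the problem is given by an explicit formula.

To our knowledge, polynomial bisection games have not been analyzed beyond the example in [4]. If the agents choose whole real numbers in finitely many turns, a polynomial game is decidable in every degree [16], although min-max stationary points are hard to find already for quadratics [2]. Games without computable winning strategies go back to Rabin [13], and Jones [10] gave polynomial ones with unbounded integer moves. In our games the moves are bounded and the domain is compact. Closer in form are discounted-sum games with interval objectives, which are PSPACE-complete when singleton intervals and gaps are excluded [8]. There the arena is part of the input, whereas our hardness holds for one fixed payoff.

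We borrow several ideas. Enforcing a simulation by letting the opponent punish errors is standard, see e.g. [17]. Undecidable problems were encoded in digit expansions in [5], [9], using tapes that advance at different speeds. All our coordinates advance at the same speed, and a product of two coordinates provides the shift instead. The bounded integer states used for quadratics resemble those of automata for linear arithmetic [3]. Finally, Theorem 7 is modeled on the contrast between the entropies of one-dimensional [11] and multidimensional [6] shifts of finite type, although it does not use those results.

Section II defines the problem, with examples. Section III gives the positive results, Section IV the main construction, and Section V its consequences. Section VI concludes.

## II. Problem definition

Let f be a polynomial with rational coefficients in $\xi=(x,y)\in[0,1]^D$. The max agent owns the coordinates in x and the min agent those in y. In round $k=1,2,\dots$, max chooses the kth binary digit of each of its coordinates. Then min, having seen them, does the same. The payoff is f at the resulting point. With one coordinate per agent, this is Example 1 of [4]. *Quadratic* and *cubic* mean of degree at most two and at most three.

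A node $\mathbf z$ at depth h is a sequence of h moves, and its *box* is the closed set of points still reachable from it. A node at depth 2k is called a *k-node*. Its box is $2^{-k}(Z+[0,1]^D)$ for an integer vector Z. The minimax value of a node is $v(\mathbf z)$, and that of the root is $v^*$. Since f is continuous, either agent can guarantee $v(\mathbf z)$ by always making value-preserving moves. In particular, $v(\mathbf z)$ is a value taken by f on the box.

Let $\Lambda>0$ be a Lipschitz constant of f on the cube, for the maximum norm. The bounds $l(\mathbf z)$ and $b(\mathbf z)$ given to OMS are the value of f at the lower corner of the box, minus and plus $3\Lambda2^{-h/2}$. Their gap is $\delta(h)=6\Lambda 2^{-h/2}$, and

$$l(\mathbf z)\le v(\mathbf z)-\Lambda2^{-h/2}. \tag{1}$$

Backing up these bounds through a finite search tree gives an interval at the root that contains $v^*$. We call its length the *root gap*.

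As in [4], let $\mathcal T_h^*$ consist of the nodes at depth h such that every node on the path from the root, endpoints included, has value within $\delta(h)$ of $v^*$. The branching factor is

$$\kappa=\limsup_{h\to\infty}|\mathcal T_h^*|^{1/h}\in[1,2^{D/2}].$$

This is the infimum of the numbers allowed in [4, Definition 7]. We need one fact about OMS [4, Lemma 4 and proof of Theorem 8]: if $|\mathcal T_h^*|\le C$ for all h, then its root gap after n expansions is $O(2^{-n/(2C)})$.

For $c>0$, let $S_n(c)$ count the 2n-nodes along whose path all values are within $c4^{-n}$ of $v^*$. Then

$$\kappa^4=\limsup_{n\to\infty}S_n(c)^{1/n}\qquad\text{for every }c>0. \tag{2}$$

Indeed, $S_n(6\Lambda)=|\mathcal T^*_{4n}|$, and passing to ancestors gives $|\mathcal T^*_{h+1}|\le2^D|\mathcal T^*_h|$ and $S_n(c)\le S_n(4c)\le4^DS_{n-1}(c)$. In particular, κ does not depend on Λ.

*Example 1: The value is not the max-min value.* For $f=(6y-3x-1)^2$, we have $\max_x\min_yf=0$ and $\min_y\max_xf=9/4$, while $v^*=1/4$. To see this, let max open with the digit 1. If min answers 0, max continues to $x=1$, and otherwise to $x=1/2$. Either way $f\ge1/4$. Conversely, min can play $y=(2x+1)/4$, whose first k digits depend only on the first k digits of x, and then $f=1/4$. □

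*Example 2: The digits of $\sqrt2$.* For rational $\eta\in(0,1)$, take
$$f=(2y^2-1-\eta x)(2y^2-1-8x).$$
Playing $x=0$ shows that $v^*\ge0$. Equality holds exactly when min can enforce $\eta x\le2y^2-1\le8x$. To do so, min must play the digits of $1/\sqrt2$ as long as max plays zeros.

If the first 1 of max comes in round $k+1$, then max can reach any $x\in[2^{-k-1},2^{-k}]$. The largest point min can reach is $y_k=2^{-k}\lceil2^k/\sqrt2\rceil$, and $2y_k^2-1\le4\cdot2^{-k}\le8x$. Hence $v^*=0$ if and only if $\eta\le2^k(2y_k^2-1)$ for all $k\geq0$. So $v^*>0$ for every η if and only if the binary expansion of $\sqrt2$ has arbitrarily long runs of ones, which to our knowledge is an open question.

Here x acts as a *flag* that max may raise at any time to inspect the position. Flags are the basis of Section IV. □

*Example 3: Switched linear systems.* Take as state the lower corner ξ and the side s of the box. A round with digit vector e maps $(\xi,s)$ to $(\xi+se/2,\,s/2)$. With discount factor 1/2 and reward $[f(\xi+se/2)-f(\xi)]/s$, the return is the payoff minus $f(0)$. For cubic f, this reward is quadratic in the state. After an affine normalization of the rewards, our negative results therefore apply to the control problems of [4, Example 3], with switched linear dynamics and quadratic rewards. □

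## III. Exact solutions

### A. Arbitrary degree

Suppose $\partial_if$ has no zero on the box of a node. The owner of coordinate i then has a *preferred end* of its interval, and a *preferred digit* that leads toward this end.

*Lemma 1:* In this situation, the value of the node does not change if $\xi_i$ is fixed at its preferred end. If moreover $|\partial_if|\ge a$ on the box and the owner is about to move in round j, then any move using the other digit changes the value by at least $a2^{-j}$.

*Proof:* Fixing $\xi_i$ improves the payoff pointwise for the owner. The owner can also realize the improved payoff, by always playing the preferred digit. This proves the first claim. For the second, correcting the digit translates the child's box by $2^{-j}$, which improves the payoff of every continuation by at least $a2^{-j}$. ■

*Theorem 2:* For every polynomial f, the value $v^*$ is algebraic.

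*Proof:* We use induction on D, the case $D=0$ being trivial. The critical values of f form a semialgebraic set defined over $\mathbb Q$ [16], which has measure zero by Sard's theorem. They are therefore algebraic.

Suppose $v^*$ is not a critical value. Then $\nabla f$ has no zero on the compact set $\{\xi\in[0,1]^D: f(\xi)=v^*\}$. So, for k large, on each box of a k-node that meets this set, some partial derivative has no zero. Take a k-node on a value-preserving play. It has value $v^*$, so its box meets the set. Lemma 1 fixes one coordinate at a dyadic rational. Rescaling the remaining coordinates gives a game in $D-1$ variables with rational coefficients and value $v^*$. ■

This proof gives no bound on k, and no way to tell whether $v^*$ is critical. Theorem 8 will show that no effective proof exists.

### B. Quadratic payoffs

After a shift and a positive scaling, write $f=g_0^\top\xi+\frac12\xi^\top A\xi$, where $g_0$ and the symmetric matrix A have integer entries. Let $V(g)$ be the value of the game with $g_0$ replaced by $g\in\mathbb Z^D$. At a k-node,

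$$f(2^{-k}(Z+\xi))=f(2^{-k}Z)+4^{-k}\big(g^\top\xi+\tfrac12\xi^\top A\xi\big),\qquad g=AZ+2^kg_0. \tag{3}$$

A round with digits $e=(u,w)$ replaces g by $2g+Ae$, and

$$V(g)=\max_u\min_w\big[\tfrac12g^\top e+\tfrac18e^\top Ae+\tfrac14V(2g+Ae)\big]. \tag{4}$$

Let $R\ge1$ bound the absolute row sums of A. Call coordinate i *settled* if $|g_i|>2R$. In that case $\partial_if$ has no zero on the box, and i remains settled, with the same sign, in all later rounds.

The *type* of a k-node is the vector g with each settled entry replaced by the symbol + or −. There are finitely many types, and the type and e together determine the next type. Call a round *optimal* if both its moves preserve the value. By Lemma 1, a round is optimal exactly when the settled coordinates receive their preferred digits and the other digits are optimal in the game with the settled coordinates fixed. By (3), the type determines that game up to shift and scale, so it also determines the optimal rounds.

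**Algorithm 1** Exact solution of a quadratic game

1. For g with a settled entry, obtain $V(g)$ when needed by fixing that coordinate and recursing on the dimension.
2. Solve (4) for the finitely many other g.
3. List the types reachable from the root by optimal rounds.
4. For such types σ and σ′, let $M_{\sigma\sigma'}$ be the number of optimal rounds from σ to σ′, multiplied by $2^{\nu(\sigma)}$, where $\nu(\sigma)$ counts the unsettled coordinates.

**Output:** $V(g_0)$ and M.

*Theorem 3:* For quadratic f, the value $v^*$ is rational and Algorithm 1 computes it exactly. Moreover, $\kappa^4$ is the spectral radius of M.

*Proof:* We first show by induction on D that V is computable, and that there is an integer $Q\geq1$ with $QV(g)\in\mathbb Z$ for all g. Fixing a coordinate at 0 or 1 leaves a constant in $\frac12\mathbb Z$, plus a payoff of the same form with integer data and a principal submatrix of A. This covers step 1.

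In step 2, (4) is a finite contracting system, so it has a unique solution. Once the optimal moves are fixed, it becomes a nonsingular rational linear system. The solution is thus rational, and is found by trying all choices of moves. This completes the induction. By (3), all values at depths up to 2n are multiples of $4^{-n}/(2Q)$.

Now consider a play of $n\geq1$ optimal rounds. Let $j_i$ be the number of $k\in\{0,\dots,n-1\}$ for which i is unsettled at the k-node. When a coordinate first settles, $|g_i|\le\max(5R,\|g_0\|_\infty)$. Hence there is a constant C, depending only on f, such that on the box of the n-node

$$|\partial_if|\le C2^{-j_i}\ \text{ for all } i,\qquad |\partial_if|\ge2^{-j_i}\ \text{ if }j_i<n. \tag{5}$$

Call a continuation to a 2n-node *admissible* if every coordinate i receives its preferred digit in rounds $n<j\le2n-j_i$. There are $2^{\sum_ij_i}$ admissible continuations. Let $W_n$ be their total number over all plays of n optimal rounds. This is the sum of the root's row of $M^n$. Since every listed type is reachable, $\limsup W_n^{1/n}$ is the spectral radius of M.

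Take $c<1/(2Q)$. A node counted by $S_n(c)$ begins with n optimal rounds, because of the common denominator. By Lemma 1 and (5), an inadmissible digit changes the value by at least $2^{-j_i-j}\ge4^{-n}>2c4^{-n}$. So $S_n(c)\le W_n$.

Conversely, let $\mathbf z$ lie on an admissible continuation. By Lemma 1, $v(\mathbf z)=f(\xi)$ and $v^*=f(\xi^*)$, where ξ and $\xi^*$ lie in the boxes of $\mathbf z$ and of the n-node, and each has the coordinates with $j_i<n$ at the preferred ends of its box. Then $|\xi_i-\xi_i^*|\le2^{j_i-2n}$ for all i. By (5), $|v(\mathbf z)-v^*|\le DC4^{-n}$. So $W_n\le S_n(DC)$, and (2) finishes the proof. ■

*Example 4: Two branching factors.* For $f=x+y$, both coordinates eventually settle and the optimal round is unique. So $\kappa=1$, as found in [4]. For $f=(x-y)^2$, the optimal rounds are $(0,0)$ and $(1,1)$. Both keep $g=0$, so $M=(8)$ and $\kappa=2^{3/4}$. □

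## IV. Construction

We now build payoffs that force the agents to follow prescribed rules.

*Definition 4:* A *referee* is a deterministic finite automaton with a delay line. In round k, max and then min announce letters, which are bit vectors of fixed lengths. The referee takes these letters and a *read bit* $p_k$ as input, and moves to a new state $s_k$. This state determines a *written bit* $q_k$, a *closing bit* $t_k$, and whether the referee *rejects*.

For arbitrary inputs, at most one $t_k$ may equal 1, and no three consecutive written bits may be equal. In the actual run, if $t_m=1$ then $p_k=q_{k-m}$ for $k>m$, and all other read bits are 0. The run continues after a rejection.

Let p, q, t be the reals with these binary digits. The actual run satisfies

$$p=tq. \tag{6}$$

### A. Tests

Give max one coordinate for each bit of its letter. Give min one coordinate for each bit of its letter and of the state, the coordinates p, q, t, and a coordinate o whose digits should all be 1. The initial state is coded by zeros. For each of these coordinates, of either agent, min also owns two *companions*, which should repeat its digits with delays of one and two rounds.

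At a k-node, let $Z_i,Z_i',Z_i''$ be the integer corners of coordinate i and its companions. We impose three groups of *rules*.

1. $0\le Z_i-2Z_i'\le1$ and $0\le Z_i'-2Z_i''\le1$. These hold exactly when the companions are correct. The two expressions are then the digits of coordinate i in rounds k and $k-1$, with nonexistent digits read as 0.
2. $2^k-Z_o\le1$, which says that all digits of o are 1.
3. Consider each pattern of digits for rounds $k-1$ and k in which $o_k=1$, and in which $s_k$ rejects or $(s_k,q_k,t_k)$ does not follow from $s_{k-1}$, the letters, and $p_k$. We require that the actual digits differ from this pattern in at least one place. Using the expressions in rule 1, this is a linear inequality.

The coordinate o ensures that all rules hold at the root.

A *test* is a polynomial P together with a threshold $\theta\in\mathbb Z+\frac12$. Let $v_P$ be the value function for the payoff P. At a k-node, the test is *passed* if $2^kv_P\le\theta-\frac12$, and *failed* if $2^kv_P\ge\theta+\frac12$.

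Each inequality in the rules has the form $a^\top Z+a_02^k\le a_1$, with integer coefficients. Put $P=a^\top\xi+a_0$. By Lemma 1, $2^kv_P=a^\top Z+a_02^k+\Delta$, where the integer Δ does not depend on the node. With $\theta=a_1+\Delta+\frac12$, this test is passed when the inequality holds and failed otherwise. We add two *product tests*, $P=\pm(p-tq)$ with $\theta=\frac12$.

Finally, give max a *flag* coordinate $r_i$ for each test $(P_i,\theta_i)$. Call a node *clean* if all flag digits so far are 0, all other digits are those prescribed by the actual run on the letters played, and the referee has not rejected.

*Lemma 5:* (i) At a clean k-node all tests are passed, and $|P_i|\le C_02^{-k}$ on its box, for a constant $C_0$. (ii) Suppose min moves in round k from a clean node to one that is not clean. Then on every continuation, some test is failed at a j-node with $k\le j\le k+4$.

*Proof:* (i) All rules hold, and their left-hand sides are bounded at clean nodes. This handles the linear tests. By continuing the actual run, min can enforce (6). So the product tests are passed, and $p-tq$ has a zero in the box, which gives the bound.

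(ii) Suppose no linear test is failed up to round $k+4$. Then the error in round k is a wrong read bit $p_k$. Also, up to round $k+4$, the digits of q and t are outputs of the automaton on some input.

Work on the box of the $(k+4)$-node, and let $t^\circ$ be the lower end of the interval of t. It equals 0 or some $2^{-m}$. We claim that $|p-t^\circ q|\ge2^{-k-3}$.

- If $t^\circ=0$ or $m>k$, the correct read bit was 0. So $p\ge2^{-k}$, while $t^\circ q\le2^{-k-1}$.
- If $m\le k$, the first k digits of $t^\circ q$ are the correct read bits, and its next three digits are not all equal. So $t^\circ q$ is at least $2^{-k-3}$ from both ends of its dyadic interval of length $2^{-k}$, while p lies in a different such interval.

This proves the claim. Since $|t-t^\circ|\le2^{-k-4}$, we get $|p-tq|\ge2^{-k-4}$ on the whole box. The sign is constant there, so one product test is failed. ■

### B. Payoff

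Set $\tilde\theta_i=2\theta_i$ if $\theta_i>0$, and $\tilde\theta_i=\theta_i$ otherwise. In both cases,

$$\min\{\tilde\theta_ir: 2^{-k-1}\le r\le2^{-k}\}=\theta_i2^{-k}. \tag{7}$$

With $K=2(C_0+\max_i|\tilde\theta_i|)$ and $C_0$ an integer, define

$$f=\sum_ir_i(P_i-\tilde\theta_ir_i)-K\sum_{i<j}r_ir_j. \tag{8}$$

This polynomial has just two monomials of degree three. If the referee does not use its delay line, we omit p, q, t and the product tests, and f is quadratic.

For a clean node $\mathbf z$, let $\tau(\mathbf z)$ be the earliest round by which max can force a rejection in the game on letters, continuing from the letters of $\mathbf z$. If there is no such round, put $\tau(\mathbf z)=\infty$. Since the alphabets are finite, min can then avoid rejection forever.

*Lemma 6:* The payoff (8) has the following properties.

(i) A move in round k from a clean node to one that is not clean leads to a value at most $-4^{-k}$ if max makes it, and at least $4^{-k-5}$ if min makes it.

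(ii) At a clean node, $v(\mathbf z)=0$ if $\tau(\mathbf z)=\infty$, and $v(\mathbf z)\ge4^{-\tau(\mathbf z)-5}$ otherwise.

(iii) Suppose $\tau=\infty$ at every clean node, and let $N_n$ count the unrejected letter sequences of n rounds. Then $\kappa^4=2^D\limsup N_n^{1/n}$.

*Proof:* (i) Suppose max raises flag i, and possibly others, at a clean k-node. Then $r_i\ge2^{-k-1}$, and all flags are at most $2^{-k}$. Let min play optimally for $P_i$. Since the test is passed, (7) gives $P_i-\tilde\theta_ir_i\le-2^{-k-1}$. For $j\ne i$, Lemma 5(i) gives $r_j(P_j-\tilde\theta_jr_j)\le Kr_ir_j$. Hence $f\le-4^{-(k+1)}$, which is the claim for round $k+1$.

Suppose instead that min leaves the clean nodes in round k. Max keeps all flags at 0 until some test i is failed, at a j-node with $j\le k+4$. It then steers $r_i$ to the endpoint of $[2^{-j-1},2^{-j}]$ that attains (7), keeps the other flags at 0, and plays optimally for $P_i$. This gives $f\ge2^{-j-1}\cdot2^{-j-1}\ge4^{-k-5}$.

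(ii) Max obtains 0 by never raising a flag. If $\tau=\infty$, min can keep the play clean until a flag is raised, and so obtains at most 0 by (i). If τ is finite, max plays its forcing strategy without flags. Min must then leave the clean nodes by round τ, and (i) applies.

(iii) All clean nodes have value 0, and there are $N_n$ clean n-nodes. By (i), $S_n(c)\le2^{Dn}N_n$ for $c<4^{-5}$. On the box of a clean n-node, every $r_i$ and $P_i$ is $O(2^{-n})$, so $|f|\le C4^{-n}$ for a constant C. Hence $S_n(C)\ge2^{Dn}N_n$. Now apply (2). ■

### C. Machine simulation

A referee can run any deterministic linear-space Turing machine $\mathcal M$, by the usual simulation of a tape with a queue. After enlarging the alphabet, assume $\mathcal M$ stays between two end markers. Include its head and state in the tape symbols, so that each cell is updated from itself and its two neighbors.

Code each symbol by J bits, formed from the pairs 01 and 10, and group the rounds into blocks of length J. In block i the referee writes a symbol $\sigma_i$. It always writes valid codes, and so never writes three equal bits in a row.

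The letter of max contains a *stop bit*. The referee first writes the left marker, carrying the head in its initial state. It then records, one block late, any *data bits* announced in the first round of each block.

Suppose the stop bit first equals 1 in block $\ell-3$. The referee closes the line in the last round of block $\ell-2$. It then writes the right marker $\sigma_{\ell-1}$ and a separator $\sigma_\ell$. In each block $i\ge\ell-1$ it now reads $\sigma_{i-\ell+2}$. So before block $i>\ell$ it knows $\sigma_{i-\ell-1},\sigma_{i-\ell},\sigma_{i-\ell+1}$, where $\sigma_0$ is a separator, and it writes the update of cell $\sigma_{i-\ell}$.

Thus $\mathcal M$ runs on the recorded data and takes one step every $J\ell$ rounds. The referee sees each state of $\mathcal M$, and max chooses ℓ.

## V. Analysis

Call a real number *limsup-computable* if it is the upper limit of a computable sequence of rationals. Examples are π and the uncomputable number $\sum_{i\in H}2^{-i}$, where H is the halting set.

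*Theorem 7:* (i) For quadratic f, $\kappa^4$ is the spectral radius of a nonnegative integer matrix. Conversely, for every such spectral radius $\lambda\ge1$, some quadratic has $\kappa^4=2^j\lambda$ with $j\in\mathbb Z$.

(ii) For f of any degree, $\kappa^4$ is limsup-computable. Conversely, for every limsup-computable $\lambda>0$, some cubic has $\kappa^4=2^j\lambda$ with $j\in\mathbb Z$.

*Proof:* (i) The first claim is Theorem 3. For the converse, take a strongly connected component with spectral radius λ in the multigraph of the matrix. Max has the empty letter, and the letters of min name edges. A referee without delay line rejects unless these edges form a walk from a fixed vertex. Every walk can be continued, and $\limsup N_n^{1/n}=\lambda$. Lemma 6(iii) gives $\kappa^4=2^D\lambda$.

(ii) Node values can be computed to any precision by finite search. So we can compute an integer between $S_n(1)$ and $S_n(2)$, and the first claim follows from (2).

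For the converse, multiply λ by a power of two so that $\lambda=2^\alpha$ with $\alpha\in[0,1)$. Some program prints rationals in $[0,1]$ whose upper limit is α. Let $\alpha_\ell$ be the last one completed within ℓ steps, or 0 if there is none. Then $\limsup\alpha_\ell=\alpha$.

Use the referee of Section IV-C without data bits. The letter of max is the stop bit. The letter of min is one bit, and the referee rejects if this bit is 1 while a *gate* is closed. The gate starts closed and is controlled by the state of $\mathcal M$. Since min can always play 0, Lemma 6(iii) applies.

The machine computes $\lfloor\ell\alpha_\ell\rfloor$ in polynomial time and linear space. It then runs the same routine, counting up to $2^\ell$, exactly ℓ times. The gate is open throughout the last $\lfloor\ell\alpha_\ell\rfloor$ runs, and is closed forever afterward.

Let $n_\ell\ge2^\ell$ be the round in which the runs end, and let $G_\ell(n)$ count the open rounds among the first n. The ratio $G_\ell(n)/n$ is largest at $n=n_\ell$. There it equals $\alpha_\ell+o(1)$ as $\ell\to\infty$, because all work outside the counting routines takes polynomial time. Furthermore,

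$$N_n\le2^n\max_\ell2^{G_\ell(n)},\qquad N_{n_\ell}\ge2^{\,n_\ell-J\ell}\,2^{G_\ell(n_\ell)}.$$

The second bound holds because the stop bits after the first 1 are free. For fixed ℓ, $G_\ell(n)$ is bounded in n, so finitely many values of ℓ do not affect the growth rate in the first bound. The two bounds give $\limsup N_n^{1/n}=2^{1+\alpha}$, and hence $\kappa^4=2^{D+1}\lambda$. ■

In particular, some cubic has an uncomputable branching factor. Higher degrees add no further values, apart from powers of $2^{1/4}$. We turn next to values and strategies.

*Theorem 8:* There is a cubic with $v^*=0$ for which:

(i) it is undecidable whether a given node has value 0;

(ii) it is PSPACE-hard to compute $v(\mathbf z)$ within $2^{-n}$, given $\mathbf z$ and n in unary;

(iii) min has no computable optimal strategy.

*Proof:* Give each agent a data bit, and read the recorded data as a dialogue. Max spells out a self-delimiting code of either a program or a closed quantified Boolean formula in prenex form. The next recorded bit of min is its *answer*. For a formula, the following bits assign the variables in quantifier order. Min assigns the existential variables if it answered 1, and the universal ones if it answered 0. Max assigns the rest.

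The machine $\mathcal M$ makes the referee reject in exactly two cases:

- The program, run for ℓ steps of a fixed universal machine, halts and outputs the bit opposite to the answer.
- The assignment is complete and gives the formula's matrix the truth value opposite to the answer.

These checks take linear space and polynomial time. Min avoids rejection by answering correctly and then playing the formula game optimally. So $v^*=0$ by Lemma 6(ii).

Given a question, let $\mathbf z$ be a clean node at which it has just been answered by 1, with no stop requested. Such a node can be computed in polynomial time.

For a program, $\tau(\mathbf z)$ is finite exactly when the program outputs 0, since max can wait before stopping. By Lemma 6(ii), this proves (i).

For a formula of size s, $v(\mathbf z)=0$ if the formula is true. If it is false, max refutes it and then stops, so $\tau(\mathbf z)\le s^{O(1)}$ and $v(\mathbf z)\ge2^{-s^{O(1)}}$. Since truth of quantified Boolean formulas is PSPACE-complete [15], this proves (ii).

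Finally, an optimal strategy of min keeps the value at most 0. Against a max agent that raises no flags, it must stay clean and answer correctly for every program that outputs a bit. A computable such strategy would separate the programs that output 0 from those that output 1. These sets are recursively inseparable [14], which proves (iii). ■

Rescaling the boxes of the nodes in (i) gives cubics on one fixed unit cube for which $v^*=0$ is undecidable. So the value is algebraic, and OMS approximates it to any precision, yet no algorithm finds its minimal polynomial. The last result concerns the speed of this approximation.

*Theorem 9:* There is a constant $D_0$ such that, for every $d\ge1$, there is a computable family of cubics in $D_0+d$ variables, each of one of the following kinds:

(a) $\kappa=1$, and the root gap of OMS decreases exponentially with the number n of expansions;

(b) $\kappa\ge2^{d/2}$, and every search tree built with n expansions has root gap $\Omega(n^{-1/d})$.

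It is undecidable to which kind a given member belongs.

*Proof:* Given a program, let $f_0$ be the payoff of Theorem 8 on the box of the node $\mathbf z$ above, rescaled to the unit cube. Its value is positive if the program outputs 0, and is 0 otherwise. The same holds after an all-zero move of max, which neither raises a flag nor requests a stop.

Give min a new coordinate $y_0$ and d further coordinates. Let μ be the sum of all coordinates of min other than $y_0$, minus the sum of those of max. Define

$$F=f_0+y_0\big(K_1\mu-f_0(0)\big)+K_2y_0(1-y_0),$$

with integers $K_1\ge1+\max_i\sup|\partial_if_0|$ and $K_2\ge2+2\sup|K_1\mu-f_0(0)|$. Write y for the coordinates of min other than $y_0$. Comparing F with its restrictions to $y_0=0$ and $y_0=1$ gives

$$\begin{aligned}
F&\ge f_0&&\text{if }y_0\le\tfrac12,\text{ with equality at }y_0=0,\\
F&\ge(1-y_0)+\textstyle\sum_jy_j&&\text{if }y_0\ge\tfrac12\text{ and }x=0,\\
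F&\le-\textstyle\sum_jx_j&&\text{if }y_0=1\text{ and }y=0.
\end{aligned} \tag{9}$$

By the third line, min can guarantee $F\le0$. By the first two, max can guarantee $F\ge0$ after opening with zeros. So $v^*=0$.

Suppose $f_0$ has positive value. Consider the path on which $y_0$ receives ones and all other coordinates receive zeros. By (9), leaving this path in round j leads to a value of magnitude at least $2^{-j}$, unless the first digit of $y_0$ is 0. In that case the value is at least a positive constant. So every node of $\mathcal T_h^*$ follows the path to depth $h-O(1)$. Hence $|\mathcal T_h^*|$ is bounded, and (a) follows from the guarantee recalled in Section II.

Suppose $f_0$ has value 0. By playing $y_0=0$ and optimally for $f_0$, min guarantees $F\le0$, whatever digits it gives to the d further coordinates. If max opens with zeros and then plays optimally for $f_0$, every node visited has value 0. Thus $|\mathcal T^*_{2k}|\ge2^{dk}$ and $\kappa\ge2^{d/2}$.

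Now take a search tree with root gap $\varepsilon<\Lambda$. Its lower bound at the root is at least $-\varepsilon$. So max has a strategy in this tree that reaches only leaves with $l\ge-\varepsilon$. Against the strategies of min just described, these leaves have $v\le0$. By (1), they have depth at least $2\log_2(\Lambda/\varepsilon)$. The tree therefore contains at least $2^{dk}$ distinct k-nodes, for $k=\lfloor\log_2(\Lambda/\varepsilon)\rfloor$. It has at most $1+2^Dn$ nodes, so $\varepsilon=\Omega(n^{-1/d})$, which proves (b).

The kind is (a) exactly when the program outputs 0, and this is undecidable. ■

In case (b), κ is within the constant factor $2^{D_0/2}$ of its largest possible value. So the coefficients do not even allow an algorithm to tell the best case from nearly the worst.

## VI. Conclusions

Polynomial bisection games always have algebraic values, and degree three is exactly where they stop being effectively solvable. A quadratic game reduces to a finite system that gives both its value and its branching factor. A cubic game can carry out arbitrary computations, so that neither its exact value nor the convergence rate of OMS can be determined in advance.

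The dimension in Theorem 8 is fixed but large, and we have not tried to reduce it. In particular, we do not settle decidability for one coordinate per agent and arbitrary degree. Example 2 indicates that this case involves open questions on the digits of algebraic numbers. It also remains to determine which exponents j are possible in Theorem 7.
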